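# Three Random Bits per Node Let Shallow Graph Neural Networks Break All Nonlocal Symmetries

Claude

*Autonomous unpublished manuscript*

## Abstract

Random node features strengthen graph neural networks (GNNs). The known guarantees use the features as identifiers, so the number of feature values must grow with the size of the graph, or with its degree and the required accuracy. We prove that five values suffice. On any bounded-degree graph, except with probability $O(\exp(-m^c))$, two nodes are either distinguished by $m$ layers of message passing or merged by a symmetry on at most $m$ nodes, which no depth can break. Hence polylogarithmic depth distinguishes the same nodes as unbounded depth. On graphs without small symmetries, the known approximation ratios for minimum dominating set and maximum matching are attained with five values at constant depth. The amount of randomness matters: with a strongly biased bit, depth $\Omega(\sqrt n)$ can be necessary. For graphs of arbitrary degree and $q$ values, where $q$ is at least polylogarithmic in $n$, we show that the required depth is $\Theta(\log n/\log q)$.

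## 1 Introduction

Message-passing GNNs distinguish exactly the nodes that color refinement, the 1-dimensional Weisfeiler–Lehman test, distinguishes [17, 24]. This limits them in two ways. Some nodes are never distinguished, and others are distinguished only after $n-1$ layers [12].

Sato, Yamada and Kashima [22] addressed the first limitation by giving each node an i.i.d. random feature. Their model, the rGIN, detects local substructures and approximates the minimum dominating set (MDS) and the maximum matching (MM) on bounded-degree graphs of every size. Their analysis needs all features in a receptive field to be different. For degree $\Delta$, depth $L$ and error $\varepsilon$, it uses $\Delta^{\Theta(L)}/\varepsilon$ feature values.

We ask what happens when there are only a few values, so that collisions occur in every neighborhood. A node can then be identified only by the pattern of features around it. One obstruction is unavoidable: a small symmetric piece of the graph receives symmetric features with constant probability. Our main theorem says that, with five values, **this is the only obstruction**, whatever the degree bound and the accuracy. All other ties are broken within a few layers. Thus random features also remove the second limitation, the need for depth. Table 1 summarizes the bounds.

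**Table 1.** Worst-case number of layers after which no further nodes are distinguished. A star marks a bound that is tight up to constants.

| Random feature | Degree | Layers | Source |
|---|---|---|---|
| none | any | $n-1^*$ | [12] |
| one strongly biased bit | $\le12$ | $\Omega(\sqrt n)$ | **This work** |
| uniform on 5 values | bounded | $(\log n)^{O(1)}$, and $\Omega(\log n)$ | **This work** |
| uniform on $q\ge(20\ln n+20)^8$ values | any | $O(1+\log n/\log q)^*$ | **This work** |

## 2 Related Work

Random or unique node labels were studied by Murphy et al. [18], Loukas [16] and Dasoulas et al. [5]. Abboud et al. [1] proved universality on graphs of bounded size. Recent work treats approximation rates [9] and expressivity across graph sizes [19]. To our knowledge, no earlier result recovers identifiers or approximation ratios from a number of values that is an absolute constant.

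Color refinement distinguishes all nodes of a random graph [4], which Rybicki et al. [21] use to compute in anonymous networks. Anastos, Kwan and Moore [2] proved a smoothed version, in which the edges of an arbitrary graph are randomly perturbed. In our setting the edges are adversarial and stay unchanged.

**Asymmetric colorings.** The closest combinatorial work concerns colorings that no nontrivial automorphism preserves. Suppose that every nontrivial automorphism of a connected locally finite graph moves infinitely many nodes. Lehner, Pilśniak and Stawiski [14] constructed such a coloring with $O(\sqrt\Delta\log\Delta)$ colors, and Babai [3] constructed one with two colors. Lehner [13] conjectured that a random 2-coloring works and proved this for several classes, including graphs whose nodes have distinct spheres. Our Lemma B.3 is a quantitative relative of that last case.

These results do not apply to GNNs. Color refinement can confuse nodes that no automorphism relates, and an asymmetric coloring gives no bound on depth.

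## 3 Background and Notations

Graphs $G=(V,E)$ are finite, simple and connected, with $n=|V|\ge2$ and adjacency matrix $A$. Nodes may carry deterministic input features from a fixed finite set. We write $\mathcal F(\Delta)$ for the graphs of maximum degree at most $\Delta$, $\mathcal N(v)$ for the neighbors of $v$, and $\mathcal N_k(v)$ for the ball of radius $k$. Put $B=\Delta+1$, so that $|\mathcal N_k(v)|\le B^k$. Let $H(k)$ be the $k$-th harmonic number.

**Definition ($\mathcal U(p)$).** As in [22], $\mu\in\mathcal U(p)$ means that no value has probability greater than $p$ under $\mu$. We take $\mu$ to be finitely supported and encode its values as distinct real numbers. Each node $v$ receives an independent feature $r_v\sim\mu$.

**Definition (Color Refinement).** Write $x\equiv_0y$ if $x$ and $y$ have the same input and random features. Write $x\equiv_{t+1}y$ if $x\equiv_ty$ and the two nodes have equally many neighbors in each $\equiv_t$-class. Write $x\equiv y$ if $x\equiv_ty$ for all $t$.

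**rGINs.** An rGIN is a graph isomorphism network (GIN) applied to the input and random features. With $t$ layers, it gives equal outputs to nodes with $x\equiv_ty$. Conversely, for bounded degree and finitely many feature values, every function of a node's color after $t$ rounds is computed by a GIN with $t$ layers [24].

**Definition (Symmetry).** A partition of $V$ is *equitable* if any two nodes in the same cell have equally many neighbors in each cell. A *symmetry* of $G$ is an equitable partition that has a nonsingleton cell and on whose cells the input features are constant. Its *size* is the number of nodes in nonsingleton cells. It is a symmetry of $(G,r)$ if $r$ is also constant on its cells. We call $G$ *$m$-rigid* if it has no symmetry of size at most $m$.

The orbits of a nontrivial feature-preserving automorphism form a symmetry, but there are other symmetries too. By induction on $t$, nodes that share a cell of a symmetry of $(G,r)$ satisfy $x\equiv y$.

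## 4 Main Results

**Intuitive Explanation.** Two nodes keep the same color only if their neighborhoods carry the same multiset of features. Further pairs among their neighbors must then keep the same color too. On a path, each layer poses a new test, and one of the tests soon fails.

In general there are alternatives. In a Cai–Fürer–Immerman gadget [6], a pair survives if *either* of two other pairs survives. Ties therefore spread like a percolation cluster, and we must show that this percolation is subcritical on every graph.

If two neighborhoods differ in $d$ nodes, there are about $d^2$ ways to continue. With five values, the two multisets agree with probability $O(d^{-2})$, and the constant is small enough. The difficulty is that successive tests may involve the same nodes, so one lucky event can pass many of them. We avoid this by first finding a shortest path of color *classes*, and then choosing one pair from each class, working backwards. Each pair then lies among nodes that only the preceding test has touched.

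**Five Values.** The following is our main theorem.

**Theorem 4.1.** For every $\Delta$ there are $c,C>0$ such that, for all $G\in\mathcal F(\Delta)$, $\mu\in\mathcal U(1/5)$, distinct $u,v\in V$ and $m\ge1$,
$$\Pr\big[u\equiv_mv,\text{ but no symmetry of }(G,r)\text{ of size at most }m\text{ merges }u\text{ and }v\big]\le Ce^{-m^c}.$$

The bound does not depend on $n$, and the number five does not depend on $\Delta$. A union bound over all pairs gives a global statement.

**Corollary 4.2.** Let $m=\lceil(4\ln n)^{1/c}\rceil$. With probability at least $1-C/n^2$, the relations $\equiv_m$ and $\equiv$ coincide, and any two equivalent nodes are merged by a symmetry of size at most $m$. In particular, if $G$ is $m$-rigid, an rGIN with $m$ layers gives all nodes distinct embeddings with this probability.

**Approximation Algorithms.** The identifiers that arise in this way are neither independent nor uniform. They can nevertheless replace any finitely supported i.i.d. features for any local objective.

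**Theorem 4.3.** Fix $\Delta$, $\mu\in\mathcal U(1/5)$, $k\ge1$, $\varepsilon>0$ and a distribution $\nu$ with finite support $\Sigma$. For $s\in\Sigma^V$, let $f(v,s)\in[0,1]$ depend only on the isomorphism type of the labeled ball $\mathcal N_k(v)$ rooted at $v$. There are $m$ and an rGIN with feature distribution $\mu$ whose output $s\in\Sigma^V$ satisfies, on every $m$-rigid $G\in\mathcal F(\Delta)$,
$$\sum_vf(v,s)\le\mathbb E_{s'\sim\nu^V}\sum_vf(v,s')+\varepsilon n$$
with probability at least $1-\varepsilon$.

**Corollary 4.4.** Fix $\Delta$, $k$, $\varepsilon$ and $\mu\in\mathcal U(1/5)$. There are $m$ and rGINs with feature distribution $\mu$ that do each of the following with probability at least $1-\varepsilon$ on every $m$-rigid $G\in\mathcal F(\Delta)$:

1. determine the isomorphism type of the $k$-ball around a given node;
2. output an $(H(\Delta+1)+\varepsilon)$-approximation for MDS;
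3. output a $(1+\varepsilon)$-approximation for MM.

The outputs in 2 and 3 are feasible for every graph in $\mathcal F(\Delta)$ and every draw of the features.

**Graphs of Arbitrary Degree.** With $O(\log\log n)$ bits per node, no degree bound is needed.

**Theorem 4.5.** Let $G$ be any graph, $L\ge1$, and $\mu\in\mathcal U(p)$ with $p\le(20L)^{-8}$. For all $u,v\in V$,
$$\Pr[u\equiv_Lv\text{ and }u\not\equiv_{L+1}v]\le2p^{L/2}.$$
In particular, if $p\le(20\ln n+20)^{-8}$, color refinement is stable after $\lceil6\ln n/\ln(1/p)\rceil$ rounds with probability at least $1-1/n$.

**Lower Bounds.** Theorem 4.5 is tight, and Theorem 4.1 does not extend to all nonconstant features.

**Theorem 4.6.**

1. Let $\mu$ be uniform on $q\ge2$ values, and let $t\ge0$ satisfy $q^{2t+1}\le\sqrt n$. On the $n$-node path, $\equiv_t$ differs from $\equiv$ with probability $1-o(1)$.
2. There are $\beta>0$ and arbitrarily large graphs in $\mathcal F(12)$ on which, with Bernoulli$(\beta)$ features, color refinement takes $\Omega(\sqrt n)$ rounds with probability at least $1/2$.

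## 5 Conclusion

Random features need not be identifiers. On bounded-degree graphs, five values and polylogarithmic depth break every tie that is not caused by a small symmetry. When there are no small symmetries, constant depth recovers the known approximation ratios.

Three questions remain. We do not know whether one fair bit suffices in Theorem 4.1, whether its exponent $c$ can be taken to be $1$, or whether a constant number of values gives polylogarithmic depth without a degree bound.

## A More Discussion on Assumptions

Theorems 4.1 and 4.5 assume nothing about symmetries. Rigidity cannot simply be dropped from Corollary 4.4. On the clique $K_{\Delta+1}$ with five equally likely values, every output is a union of feature classes. For large $\Delta$, the ratio for MDS is then $\Omega(\Delta)$ with high probability.

As in [22], our results concern the existence of parameters. The networks in Theorem 4.3 do not depend on $n$, but they may be very large. We make no claim about training.

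## B Proofs

Let $\delta_x$ be the indicator vector of $x$, and let $\Lambda=\operatorname{diag}(r)$. Let $K_t$ be the space of vectors that sum to zero on every $\equiv_t$-class. It is spanned by the vectors $\delta_x-\delta_y$ with $x\equiv_ty$. By definition,
$$x\equiv_{t+1}y\iff x\equiv_ty\ \text{ and }\ A(\delta_x-\delta_y)\in K_t.\tag{1}$$
Consequently,
$$K_{t+1}\subseteq K_t,\qquad AK_{t+1}\subseteq K_t,\qquad\Lambda K_t\subseteq K_t,\qquad K_0\perp r.\tag{2}$$

A *pair* is a set $e=\{x,y\}$ of two distinct nodes. Let $D(e)$ be the symmetric difference of $\mathcal N(x)$ and $\mathcal N(y)$. The pair is *balanced* if these neighborhoods carry the same multiset of random features. This depends only on the features in $D(e)$, and it holds whenever $x\equiv_1y$. A node *splits* a set if it is adjacent to some but not all of its members.

We use Odlyzko's observation [20]: if $\mu\in\mathcal U(p)$, then $t$ affine equations in the features with independent linear parts hold with probability at most $p^t$. Indeed, some $t$ variables are determined by the others.

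### B.1 Chains of pairs

The first lemma is a Littlewood–Offord estimate, proved by the standard Fourier method [11]. We need its explicit constant.

**Lemma B.1.** Let $q=2h+1$ and $\mu\in\mathcal U(1/q)$. Let $X_1,\dots,X_k$ be the one-hot encodings of independent samples from $\mu$. For all signs $a_i\in\{\pm1\}$ and every vector $z$,
$$\Pr\Big[\sum_ia_iX_i=z\Big]\le\binom{\lfloor k/2\rfloor+h}{h}^{-1}.$$

*Proof.* Put $j=\lfloor k/2\rfloor$ and $\hat\mu(\theta)=\sum_a\mu(a)e^{2\pi i\theta_a}$. By Fourier inversion on the torus, the probability is at most $\int|\hat\mu|^k\le\int|\hat\mu|^{2j}$.

The last integral is convex in $\mu$. Every $\mu\in\mathcal U(1/q)$ is a convex combination of uniform distributions on $q$ values, so we may assume that $\mu$ is one of them. By Parseval's identity, the integral is then the sum of the squared multinomial probabilities for $j$ trials. This is at most the largest such probability, $P_j$.

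The maximum $P_j$ is attained when the $q$ counts are as equal as possible. Hence $P_{j+1}/P_j=(j+1)/W$, where $W=q(\lfloor j/q\rfloor+1)$. The numbers $b_j=\binom{j+h}{h}P_j$ therefore satisfy $b_0=1$ and $b_{j+1}/b_j=(j+h+1)/W$. Over a block of $q$ indices with the same $W$, these ratios are
$$\frac{W-h}{W},\ \frac{W-h+1}{W},\ \dots,\ \frac{W+h}{W}.$$
Every initial product of this list is at most $1$, because $(W-i)(W+i)\le W^2$. Thus $b_j\le1$. ∎

**Definition (Chain).** Let $S\subseteq V$. A *chain of length $T$ off $S$* is a sequence of pairs $e_0,\dots,e_T$ such that, for $0\le i<T$,
$$e_{i+1}\subseteq F_i:=D(e_i)\setminus\big(S\cup D(e_0)\cup\dots\cup D(e_{i-1})\big).$$
Its *trace* is $D(e_0)\cup\dots\cup D(e_{T-1})$. It is *open* if, for each $i<T$, the pair $e_i$ is balanced and the two nodes of $e_{i+1}$ have equal random features.

Being a chain does not depend on $r$. Being open depends only on the features in the trace.

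**Lemma B.2.** Let $\mu\in\mathcal U(1/5)$, and fix $S$, the features on $S$, and a pair $e_0$. The conditional expected number of open chains of length $T$ off $S$ that start at $e_0$ is at most $(4/5)^T$.

*Proof.* Fix $e_0,\dots,e_i$ and the features on $S\cup F_0\cup\dots\cup F_{i-1}$. They determine whether the chain is open so far, and they include all features on $D(e_i)\setminus F_i$. Let $d=|F_i|$. If $d<2$, there is no extension. Otherwise put $j=\lfloor(d-2)/2\rfloor$.

There are $\binom d2\le(2j+3)(j+1)$ choices of $e_{i+1}$. For each choice, its two features agree with probability at most $1/5$. Given these two features, balance of $e_i$ prescribes a signed sum of the one-hot encodings of the other $d-2$ features in $F_i$. By Lemma B.1 with $h=2$, the expected number of open extensions is at most
$$(2j+3)(j+1)\cdot\frac15\cdot\frac{2}{(j+1)(j+2)}<\frac45.$$
Induction on $i$ completes the proof. ∎

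### B.2 Each node has few likely partners

For $x\ne y$, let $R(x,y)=\{w:\operatorname{dist}(w,x)\ne\operatorname{dist}(w,y)\}$.

**Lemma B.3.** There are $\gamma\in(0,1)$ and $C_1$, depending only on $\Delta$, with the following property. If $G\in\mathcal F(\Delta)$, $\mu\in\mathcal U(1/5)$ and $|R(x,y)|\ge M$, then
$$\Pr[x\equiv_My]\le C_1e^{-M^\gamma}.$$

*Proof.* Let $R_k$ consist of the nodes of $R(x,y)$ at distance exactly $k$ from $\{x,y\}$. If $w\in R_{k+1}$, its predecessor on a shortest path from the nearer of $x,y$ lies in $R_k$. So the nonempty layers form an initial segment. There are two cases.

*Case 1: at least $\sqrt M$ layers are nonempty.* By (2), $x\equiv_My$ implies $\langle A^k(\delta_x-\delta_y),r\rangle=0$ for all $k\le M$. Equation $k$ involves only nodes within distance $k$ of $\{x,y\}$. Its coefficient at $w\in R_k$ is, up to sign, a positive number of shortest paths. Revealing the features in order of distance gives probability at most $5^{-\sqrt M}$.

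*Case 2: $|R_k|\ge\sqrt M$ for some $k<\sqrt M$.* Put $j=\lfloor\frac1{10}\log_BM\rfloor$. Since $B^{5j}\le|R_k|\le2B^k$, we have $j\le k$. Greedily choose $I\subseteq R_k$ with pairwise distances greater than $2j$ and $|I|\ge B^{5j}/B^{2j}\ge8^j$. For $\sigma\in\{0,1\}^j$, define
$$\psi_\sigma=(A\Lambda^{\sigma_j})\cdots(A\Lambda^{\sigma_1})A^{k-j}(\delta_x-\delta_y).$$
By (2), $x\equiv_My$ implies the $2^j$ equations $\langle\psi_\sigma,r\rangle=0$. The vectors $\psi_\sigma$ depend only on features at distance less than $k$ from $\{x,y\}$. In particular, they do not depend on the features in $I$.

For $w\in I$, let $c_w=(\psi_\sigma(w))_\sigma\in\mathbb R^{2^j}$. If $w$ is nearer to $x$, then
$$\psi_\sigma(w)=\sum_{x=z_0,\dots,z_k=w}\ \prod_{i=1}^jr_{z_{k-j+i-1}}^{\sigma_i},$$
where the sum is over shortest paths. If $w$ is nearer to $y$, the same formula holds with $y$ in place of $x$ and a minus sign. Thus $c_w$ depends only on the features in $\mathcal N_j(w)$, and the vectors $c_w$ are independent random variables.

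For $\lambda\ne0$, the expression $\langle\lambda,c_w\rangle$ is a multilinear polynomial of degree at most $j$ in the features. It is not the zero polynomial. To see this, substitute $t_i$ for every variable at distance $k-j+i-1$ from $\{x,y\}$. The result is a nonzero multiple of $\sum_\sigma\lambda_\sigma t^\sigma$.

A nonzero multilinear polynomial of degree at most $j$ takes a nonzero value with probability at least $(4/5)^j\ge2^{-j}$. This follows by induction on $j$: if it is nonconstant, write it as $r_zQ+Q'$, where $Q\ne0$ and neither $Q$ nor $Q'$ involves $r_z$.

Now take $2^j$ disjoint groups of $4^j$ nodes from $I$ and reveal their vectors group by group. While the current span is proper, fix $\lambda\ne0$ orthogonal to it. The next group fails to enlarge the span with probability at most $(1-2^{-j})^{4^j}\le e^{-2^j}$. So the vectors $c_w$ span $\mathbb R^{2^j}$ except with probability $2^je^{-2^j}$.

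When they do, condition on all features outside $I$. The $2^j$ equations are then independent in the features on $I$. Hence
$$\Pr[x\equiv_My]\le2^je^{-2^j}+5^{-2^j}.$$
Since $2^j\ge\frac12M^{1/(10\log_2B)}$, both cases give the claim with $\gamma=1/(20\log_2B)$. ∎

**Lemma B.4.** For $M\ge2$, let $Z_M(x)=\{x\}\cup\{y\ne x:|R(x,y)|<M\}$. Then $Z_M(x)\subseteq\mathcal N_M(x)$ and $|Z_M(x)|\le B^2M^2$.

*Proof.* Let $y\in Z_M(x)\setminus\{x\}$ and $d=\operatorname{dist}(x,y)$. At most one node of a shortest $x$–$y$ path is outside $R(x,y)$, so $d<M$.

The size bound is trivial if $n<M$. Otherwise let $h$ be the largest radius with $|\mathcal N_h(x)|<M$. The ball of radius $\lfloor(d-1)/2\rfloor$ around $x$ lies in $R(x,y)$, so that radius is at most $h$. Let $z$ be the node at distance $\lfloor d/2\rfloor+1$ from $x$ on a shortest $x$–$y$ path. Then $z\in\mathcal N_{h+2}(x)$, a set of fewer than $B^2M$ nodes.

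The set
$$Y_z=\{w:\operatorname{dist}(x,w)=\operatorname{dist}(x,z)+\operatorname{dist}(z,w)\}$$
contains $y$. Since $z$ is nearer to $y$ than to $x$, so is every node of $Y_z$. Therefore $Y_z\subseteq R(x,y)$ and $|Y_z|<M$. Thus $Z_M(x)\setminus\{x\}$ is covered by fewer than $B^2M$ sets of size less than $M$. ∎

### B.3 Proof of Theorem 4.1

All constants in this proof depend only on $\Delta$. Let $M$ be a sufficiently large integer, write $Z=Z_M$, and put
$$T=\lceil30\ln M\rceil,\qquad J=\lceil M^{\gamma/2}\rceil,\qquad\ell=\lceil M^{2/\gamma}\rceil,$$
$$s_0=1+2\Delta TJ,\qquad m_0=s_0B^{T+2}M^2.$$
We show that the event in the theorem has probability at most $2e^{-J}$ whenever $m\ge\ell+T+m_0$. This suffices: $\ell+T+m_0\le M^a$ for a constant $a$, so we can take $M=\lfloor m^{1/a}\rfloor$ and absorb small $m$ into $C$.

If $v\notin Z(u)$, the bound follows from Lemma B.3. So assume that $v\in Z(u)$.

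**Step 1: equivalent nodes are likely partners.** Call $x$ *good* if every $y\in\mathcal N_{2M}(x)$ with $y\equiv_\ell x$ belongs to $Z(x)$.

Group the nodes $y$ with $M\le|R(x,y)|<\ell$ dyadically by $|R(x,y)|$, and count them with Lemma B.4. There are at most $B^{2M}$ nodes $y\in\mathcal N_{2M}(x)$ with $|R(x,y)|\ge\ell$. Lemma B.3 gives
$$\Pr[x\text{ is not good}]\le\sum_{i\ge0}B^2(2^{i+1}M)^2C_1e^{-(2^iM)^\gamma}+B^{2M}C_1e^{-M^2}\le e^{-M^\gamma/2}.$$

Let $\Gamma(X)=\bigcup_{x\in X}(Z(x)\cup\mathcal N(x))$ and $\Omega=\Gamma^{J(T+3)}(\{u\})$. The set $\Omega$ is deterministic and has size $\exp(O(J\log^2M))$. Hence all its nodes are good, except with probability $e^{-J}$.

**Step 2: many successive chains are unlikely.** A *cascade* is a sequence of $J$ chains of length $T$ with the following property. Let $S_i$ consist of $u$ and the traces of the first $i-1$ chains. Then the $i$-th chain is off $S_i$, and its first pair lies in $Z(x)$ for some $x\in S_i$.

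We have $|S_i|\le s_0$, so the $i$-th chain has at most $s_0B^4M^4$ possible first pairs. The features on $S_i$ determine whether the earlier chains are open. Applying Lemma B.2 successively, the expected number of cascades whose chains are all open is at most
$$\big(s_0B^4M^4(4/5)^T\big)^J\le e^{-J}.$$
Here we used $(4/5)^T\le M^{-6}$ and $s_0\le M$.

From now on, assume that all nodes of $\Omega$ are good and that no cascade has all its chains open. We show deterministically that, if $u\equiv_mv$, a symmetry of size at most $m_0$ merges $u$ and $v$.

**Step 3: local classes.** For $t\ge0$, the *$t$-cell* of $x$ is
$$Q_t(x)=\{y\in Z(x):y\equiv_{\ell+t}x\}.$$
We will use only cells contained in $\Omega$. They have two properties.

(a) If $y\in Q_t(x)$, then $Q_t(y)=Q_t(x)$.

(b) Two nodes $w,w'$ of the same $(t+1)$-cell have equally many neighbors in every $t$-cell $Q$.

For (a), every member of either cell is within distance $2M$ of both $x$ and $y$, and both nodes are good.

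For (b), we may assume that one of $w,w'$ has a neighbor $x\in Q$. All neighbors of $w$ and $w'$ are within distance $M+2\le2M$ of $x$. Since $x$ is good, such a neighbor $y$ lies in $Q=Q_t(x)$ exactly when $y\equiv_{\ell+t}x$. The claim now follows from $w\equiv_{\ell+t+1}w'$.

**Step 4: an open chain or a closed set.** Suppose that fewer than $J$ open chains of a cascade have been constructed. Let $S$ consist of $u$ and their traces. Define
$$U_0=\bigcup_{x\in S}Q_0(x),\qquad U_{t+1}=U_t\cup\{w:w\text{ splits }Q_t(x)\text{ for some }x\in U_t\}\quad(0\le t\le T).$$
We have $U_t\subseteq\Gamma^{t+1}(S)$, and the chain constructed below has its trace in $U_T$. By induction on the number of chains, these sets and the cells of their nodes all lie in $\Omega$. By (a) and (b), each $U_t$ is a union of $t$-cells. Also, $|U_t|\le|U_0|B^t\le m_0$ for $t\le T$.

*Claim. If $U_{T+1}\ne U_T$, the cascade can be extended by an open chain.*

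Put $U_{-1}=\varnothing$. A node $w\in U_{t+1}\setminus U_t$ splits some $t$-cell contained in $U_t$. This cell is disjoint from $U_{t-1}$. Otherwise the $(t-1)$-cell containing it would lie in $U_{t-1}$ and be split by $w$, which would put $w$ in $U_t$.

Start with a node of $U_{T+1}\setminus U_T$ and apply this observation repeatedly. We obtain $t$-cells $P_t\subseteq U_t\setminus U_{t-1}$ for $t=T,\dots,0$, each with at least two nodes, such that some node of $P_{t+1}$ splits $P_t$. By (b), *every* node of $P_{t+1}$ splits $P_t$.

Choose any pair $e_T\subseteq P_T$. Given $e_{t+1}=\{w,w'\}\subseteq P_{t+1}$, we find a pair $e_t\subseteq P_t$ that both $w$ and $w'$ split. Take a pair $\{x,y\}\subseteq P_t$ split by $w$. If $w'$ splits it, we are done. Otherwise some $z\in P_t$ differs from both $x$ and $y$ in its adjacency to $w'$. It differs from one of them in its adjacency to $w$, and we pair it with that one.

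By construction, $e_{t+1}\subseteq D(e_t)\setminus U_t$. Every node of $D(e_i)$ splits $P_i$, so $D(e_i)\subseteq U_{i+1}$. It follows that
$$S\cup D(e_0)\cup\dots\cup D(e_{t-1})\subseteq U_t.$$
Therefore $e_0,\dots,e_T$ is a chain off $S$. It is open because the two nodes of each pair are $\equiv_\ell$-equivalent. Finally, $e_0\subseteq P_0=Q_0(x)\subseteq Z(x)$ for some $x\in S$. This proves the claim.

The cascade cannot be completed. So at some stage $U_{T+1}=U_T$. Call this set $U$. It contains $u$, has at most $m_0$ nodes, and is a union of $T$-cells, none of which is split by a node outside $U$.

**Step 5: the closed set carries a symmetry.** The partitions of $U$ into $t$-cells become finer as $t$ grows. For some $t$ with $T\le t<T+m_0$, the $t$-cells and the $(t+1)$-cells of $U$ coincide. Partition $V$ into these cells and the singletons outside $U$.

By (b), two nodes in one cell have equally many neighbors in every cell of $U$. By Step 4, they have the same neighbors outside $U$. They also have the same features. If $u\equiv_mv$, then $v\in Q_t(u)$, because $v\in Z(u)$ and $m\ge\ell+t$. The partition is then a symmetry of $(G,r)$ of size at most $m_0\le m$ that merges $u$ and $v$. ∎

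### B.4 Approximation algorithms

*Proof of Theorem 4.3.* We use the distributed method of conditional expectations, as in [8]. Let $\mathrm{id}(v)$ be the color of $v$ after $m$ rounds. It belongs to a finite set that does not depend on $n$.

Call $v$ *clean* if the nodes of $\mathcal N_{2k+1}(v)$ have distinct ids. On an $m$-rigid graph, Theorem 4.1 shows that $v$ is unclean with probability at most $B^{4k+2}Ce^{-m^c}$. For large $m$, Markov's inequality shows that at most $\varepsilon n/B^k$ nodes are unclean, with probability at least $1-\varepsilon$.

In $2k+1$ rounds, a clean node can reconstruct its ball $\mathcal N_{2k}(v)$ with any current labels. The ids at depth at most $2k$ in its computation tree are the nodes of the ball, and the parent–child relations give the edges. The same reconstruction is used in [22].

Run one phase for each possible id, in a fixed order. In its phase, $v$ performs this reconstruction. It then chooses $s_v$ to minimize the expectation of $\sum_{w\in\mathcal N_k(v)}f(w,s)$, where previously chosen labels are fixed and the remaining labels are independent samples from $\nu$. If the reconstruction is inconsistent, $v$ chooses a default label.

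For the analysis, fix the labels of each phase one at a time, and track the conditional expectation of $\sum_wf(w,s)$. A clean node has no other node of its phase within distance $2k$, so its choice does not increase this quantity. An unclean node increases it by at most $B^k$. The total increase is at most $\varepsilon n$.

The label $s_v$ is a function of the color of $v$ after a number of rounds that does not depend on $n$. Hence a GIN computes it. ∎

*Proof of Corollary 4.4.* Part 1 is the reconstruction above.

For parts 2 and 3 we use the following result of [22], which builds on [23]. For every $\eta>0$, there are a finitely supported $\nu$ and a rule of constant radius that reads labels from its support and always outputs a dominating set. On i.i.d. labels from $\nu$, it has ratio $H(\Delta+1)+\eta$ with probability at least $1-\eta$. The same holds for matchings, with ratio $1+\eta$. In both cases, the expected size meets the stated guarantee up to an additive $\eta n$.

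Apply Theorem 4.3 with error $\eta$. For MDS, let $f$ indicate that a node is selected. For MM, let it indicate that a node is unmatched. Then let every node evaluate the rule on the resulting labels. All clean nodes do so correctly. We restore feasibility as follows.

- For MDS, every undominated node joins the solution.
- For MM, a node proposes the id of its intended partner, if it has one. It withdraws unless exactly one neighbor has that id and no neighbor has its own id. A proposing node outputs the unit vector indexed by the unordered pair of the two ids, and every other node outputs zero. The edges whose endpoint vectors have inner product $1$ form a matching. It contains every edge of the rule's matching whose endpoints are both clean.

The total additive loss is $O(\eta n)$. The optimum is at least $n/B$ for MDS and at least $n/(4\Delta)$ for MM, so a sufficiently small $\eta$ gives the result. ∎

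### B.5 Proof of Theorem 4.5

Say that a pair $\{x,y\}$ has *level* $t$ if $x\equiv_ty$ and $x\not\equiv_{t+1}y$. If $t\ge1$, then (1) gives
$$\varphi=A(\delta_x-\delta_y)\in K_{t-1}\setminus K_t.$$
So $\varphi$ has nonzero sums on two $\equiv_t$-classes inside one $\equiv_{t-1}$-class. Its support $D(\{x,y\})$ therefore contains a pair of level $t-1$.

If $e_0=\{u,v\}$ has level $L$, we obtain balanced pairs $e_0,\dots,e_{L-1}$ with $e_{i+1}\subseteq D(e_i)$. Their vectors $\varphi_i\in K_{L-i-1}\setminus K_{L-i}$ are linearly independent. We take a union bound over all deterministic sequences with these inclusions and with independent vectors.

Let $d=\max_i|D(e_i)|$ and $d_0=p^{-1/4}\ge(20L)^2$. At most $d_0^{2L}$ sequences have $d\le d_0$. For each of them, balance implies the $L$ independent equations $\langle\varphi_i,r\rangle=0$. These sequences contribute at most $d_0^{2L}p^L=p^{L/2}$.

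At most $d^{2L}$ sequences have a given maximum $d>d_0$. Apply Lemma B.1 with $h=10L$ to a pair attaining the maximum. This is allowed because $2h+1\le1/p$. The pair is balanced with probability at most
$$\binom{\lfloor d/2\rfloor+h}{h}^{-1}\le(20L/d)^{10L}\le d^{-5L}.$$
These sequences contribute at most $\sum_{d>d_0}d^{-3L}\le d_0^{-2L}=p^{L/2}$. This proves the first assertion.

For the second, $L=\lceil6\ln n/\ln(1/p)\rceil$ is at most $\ln n+1$, so the first assertion applies. A union bound shows that $\equiv_L$ and $\equiv_{L+1}$ differ with probability at most $n^2p^{L/2}\le1/n$. ∎

### B.6 Proof of Theorem 4.6

*Part 1.* The first half of the path contains $\Omega(n/\log n)$ disjoint interior segments of $2t+1$ nodes. Independently, each segment receives a fixed value on all its nodes with probability at least $n^{-1/2}$. With probability $1-o(1)$, two segments do so. Their centers are $\equiv_t$-equivalent. They are eventually distinguished by their distances to the nearest end.

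*Part 2.* We use the parity gadgets of [6], with doubled inputs in the manner of Grohe's one-way switches [10].

Take sites $(i,j)$ with $i,j\ge0$ and $i+j\le L$, and call $i$ the row. For $i\ge1$, the parents of $(i,j)$ are $(i-1,j)$ and $(i-1,j+1)$. Each site $s$ has a *main pair* $\{s^0,s^1\}$. A site outside row $0$ also has:

- four *copy pairs* $\{c_k^0,c_k^1\}$, $1\le k\le4$, two for each parent, where $c_k^b$ is adjacent to node $b$ of that parent's main pair;
- sixteen *gate nodes*, one for each $(g_0,\dots,g_4)\in\{0,1\}^5$ of even weight, adjacent to $s^{g_0}$ and to $c_k^{g_k}$ for $1\le k\le4$.

The input features record these three roles and mark the nodes $s^0$ of row $0$. The graph has maximum degree at most $12$ and $\Theta(L^2)$ nodes. Let $u,v$ be the main pair of the site $(L,0)$.

*The nodes $u,v$ are always distinguished eventually.* Let $X_i$ be the set of nodes $s^0$ in row $i$. The marks make $X_0$ a union of $\equiv$-classes. Suppose that $X_i$ is one. Then so is the set of copy nodes adjacent to it, and so is the set of gate nodes with four such neighbors. The latter are the all-zero gate nodes of row $i+1$, whose main neighbors form $X_{i+1}$. By induction, $X_L$ is a union of classes. It contains exactly one of $u,v$.

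*With probability at least $1/2$, this takes $\Omega(L)$ rounds.* Call a site *quiet* if all nodes of the site and of its children have random feature $0$. This has probability at least $1-78\beta$, and the range of dependence is bounded.

We use two standard facts. A site process on $\mathbb Z^2$ with bounded range of dependence dominates an i.i.d. process whose density tends to $1$ as its marginals do [15]. In i.i.d. oriented site percolation, the probability of an infinite open path from the origin tends to $1$ with the density [7]. So for a small constant $\beta$ and every $L$, with probability at least $1/2$ there is a path of quiet sites from $(L,0)$ to row $0$ that moves to a parent at each step.

Given such a path, call its main pairs *free*, together with all copy pairs adjacent to them. The five pairs attached to the gate nodes of a site include either no free pair or at least two. Form a partition as follows. Each free pair is a cell. Within a site, gate nodes that agree in all nonfree coordinates form a cell. All other nodes are singletons.

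This partition is equitable:

- Gate nodes in one cell have the same neighbors in nonfree pairs, and one neighbor in each free pair of their site.
- Each node of a free pair is adjacent to exactly half of each gate cell of its site, because a second free coordinate can correct the parity.
- A copy pair and the main pair it is matched to are either both free or both nonfree.

The roles and the random features are constant on the cells. Hence $u\equiv v$ would hold if the marks were erased. The marks are at distance at least $3L$ from $u$ and $v$, so $u\equiv_{3L-1}v$ in the marked graph. Since $L=\Theta(\sqrt n)$, the claim follows. ∎
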